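\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\tow}{\mathrm{tow}}
\allowdisplaybreaks

\begin{document}

\title{Strategic Communication via the Gray-Wyner Network: The Long-Run Cost Need Not Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder commits to a code for an i.i.d. source and sends one public and two private messages to two decoders, who play the Bayes-Nash equilibrium that is worst for the encoder. We show that the encoder's optimal cost per symbol need not converge as the blocklength grows. We construct a finite game, with a uniform source and a separable encoder's cost, whose optimal cost oscillates on an open set of rate triples, even if the decoders tolerate a small regret. Thus no formula, single-letter or multi-letter, gives a limiting cost for all games and rates. We then constrain only the sum of the three rates, and let the decoders have a positive tolerance that vanishes after the blocklength grows. In that case the long-run cost of every finite game has a single-letter expression, without cardinality bounds, and the private links need only carry keys of constant length.
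\end{abstract}

\section{Introduction}

Bou Rouphael and Le Treust \cite{BL22} consider an encoder that persuades two decoders through the network of Gray and Wyner \cite{GW}. The cost of each decoder depends on the action of the other, so that every code induces a Bayesian game, and the encoder is judged on the worst equilibrium of that game. They ask for the limit of the optimal cost $\Gamma_e^n(R_0,R_1,R_2)$ as the blocklength $n$ grows. In this paper, we show that this limit does not exist in general.

The problem descends from Bayesian persuasion \cite{KG}. For one decoder, Le Treust and Tomala \cite{LT} prove that the long-run value is that of a one-shot problem with a mutual information constraint. Two decoders with independent objectives are treated in \cite{BL21}. One-shot design against the worst equilibrium is studied in \cite{MPT}, and is solved for binary-action supermodular games in \cite{MOT}. For the Gray-Wyner network, \cite[Theorem 1 and Lemma 1]{BL22} assert that $\Gamma_e^n$ converges to a single-letter expression whenever the encoder's cost is separable. Our example is separable, so it disproves this assertion.

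In cooperative source coding, two codes can be concatenated and convergence follows from Fekete's lemma. Cooperative network problems can be undecidable \cite{Li}, but they keep this property. Interacting decoders destroy it, because the messages of one block are a correlation device \cite{Aumann} for the game played in another. The reduction of types to single codeword symbols in \cite[Lemma 11]{BL22} does not account for such correlation. We know of no earlier source coding problem with finite alphabets, a memoryless source and additive costs whose optimal cost fails to converge on an open set of rates.

In our game, the worst equilibrium tests the joint distribution of the messages. To pass the test, the messages must behave like elements of a finite quotient of a fixed group. The rates force this quotient to be neither too small nor too large compared with $n$. We choose a group whose finite quotients are so sparse that a suitable one exists for infinitely many $n$, and fails to exist for infinitely many others. The step that extracts an exact finite group from approximate symmetries adapts an argument of Kun and Thom \cite{KT}, and our decomposition into cells follows the method of Kun \cite{Kun}. We prove the versions that we need.

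Our second result locates the obstruction in the separate rate constraints. Under a sum-rate constraint and a vanishing tolerance, we extend the formula of \cite{LT}, for noiseless links, to every finite game between the decoders. The code uses a public message and short private keys. Keys turn public announcements into private ones in \cite{LS}, and in \cite{KMY} under adversarial selection, in both cases without rate constraints. Keys of zero rate conceal individual source symbols in \cite{SC}. Here the keys also fix the correlation available to the decoders.

\subsection{Notations}

Alphabets are finite, $\log$ is in base $2$, and $x_+=\max(x,0)$. For a function $f$ on a finite probability space, $\bar f=\E f$ and $\|f\|_1=\E|f|$. For a linear operator $O$ between two such function spaces, $O^*$ is its adjoint and
\[
\|O\|=\max_{|f|\le1}\|Of\|_1=\|O^*\|.
\]
A \emph{Markov operator} is the conditional expectation operator of a coupling of the two probability measures. Composing with it does not increase $\|\cdot\|$. Permutations act on the right. If $\xi$ assigns independent uniform signs to the possible values of two random variables $Z,Z'$, then
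\begin{equation}\label{signs}
\E|\xi(Z)-\xi(Z')|=1-\E[\xi(Z)\xi(Z')]=\PP(Z\ne Z').
\end{equation}

\section{System Model}

The source $U^n$ is i.i.d. with distribution $\cP_U$ of full support. The encoder and the decoders $\cD_1,\cD_2$ have cost functions $c_e,c_1,c_2:\mathcal U\times\mathcal V_1\times\mathcal V_2\to\mathbb R$.

\begin{definition}
Let $\mathcal M_i=\{1,\dots,2^{\lfloor nR_i\rfloor}\}$ for $i\in\{0,1,2\}$. An encoding $\sigma$ is a stochastic map from $\mathcal U^n$ to $\mathcal M_0\times\mathcal M_1\times\mathcal M_2$. A strategy $\tau_i$ of $\cD_i$ is a stochastic map from $\mathcal M_0\times\mathcal M_i$ to $\mathcal V_i^n$. For $j\in\{e,1,2\}$,
\[
c_j^n(\sigma,\tau_1,\tau_2)=\E\Big[\frac1n\sum_{t=1}^nc_j(U_t,V_{1,t},V_{2,t})\Big].
\]
\end{definition}

The \emph{regret} of a decoder is the largest decrease of its expected cost that it can obtain by changing its own strategy. A pair of strategies is an \emph{$\varepsilon$-equilibrium} if the two regrets sum to at most $\varepsilon$. Let $BNE_\varepsilon(\sigma)$ be the set of these pairs. The encoder announces $\sigma$, and then faces the worst of them:
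\begin{equation}
\Gamma^n_{e,\varepsilon}(R_0,R_1,R_2)=\inf_\sigma\max_{BNE_\varepsilon(\sigma)}c_e^n(\sigma,\tau_1,\tau_2).
\end{equation}
For $\varepsilon=0$, this is the quantity $\Gamma_e^n$ of \cite{BL22}.

\begin{definition}
An information structure is a distribution $\cQ$ of a triple $(U,A,B)$ of finite-valued variables. In the associated one-shot game, $\cD_1$ has type $A$ and $\cD_2$ has type $B$. We denote by $\Psi_\varepsilon(\cQ)$ the maximum of $\E[c_e(U,V_1,V_2)]$ over the $\varepsilon$-equilibria of this game.
\end{definition}

\begin{lemma}\label{lem:stage}
Let $T$ be uniform on $\{1,\dots,n\}$ and independent of the source and the messages. Let $\cQ^\sigma$ be the distribution of $(U_T,(T,M_0,M_1),(T,M_0,M_2))$. Then $\Gamma^n_{e,\varepsilon}=\inf_\sigma\Psi_\varepsilon(\cQ^\sigma)$.
\end{lemma}
\begin{proof}
The decoders randomize independently, so the three costs depend on $\tau_i$ only through its marginals $\tau_i(v_{i,t}|m_0,m_i)$. These marginals form a strategy in the game of $\cQ^\sigma$, with the same costs. Every strategy of that game arises from a product $\tau_i$. Hence the regrets also agree.
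\end{proof}

\section{Main Results}

We call $c_e$ \emph{separable} if $c_e=c_{e1}(u,v_1)+c_{e2}(u,v_2)$.

\begin{theorem}\label{thm:main}
There exist a uniform source, finite action sets, cost functions with $c_e$ separable, a nonempty open set $\mathcal R\subset\mathbb R_+^3$ and $\varepsilon_0>0$ such that, for all $(R_0,R_1,R_2)\in\mathcal R$ and all $\varepsilon\in[0,\varepsilon_0]$,
\begin{align}
\liminf_{n\to\infty}\Gamma^n_{e,\varepsilon}(R_0,R_1,R_2)&\le0,\\
\limsup_{n\to\infty}\Gamma^n_{e,\varepsilon}(R_0,R_1,R_2)&\ge1.
\end{align}
\end{theorem}

\begin{remark}
In particular, $n\Gamma_e^n$ need not be subadditive. Since $\mathcal R$ is open and $\varepsilon_0>0$, the oscillation is caused neither by the rounding of the rates nor by exact ties. The alphabets of our example are very large, and we do not estimate them.
\end{remark}

We now let the encoder divide a total rate $R$ among the links. Denote by $\Gamma^n_{e,\varepsilon}(R)$ the infimum of $\Gamma^n_{e,\varepsilon}(R_0,R_1,R_2)$ over $R_0+R_1+R_2\le R$.

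\begin{definition}
Let $\mathbb Q(R)$ be the set of distributions of $(U,W_0,W_1,W_2)$, on arbitrary finite alphabets, such that $U\sim\cP_U$,
\begin{gather}
I(U;W_1,W_2)=I(W_0;W_1,W_2)=0,\label{indep}\\
I(U;W_0|W_1=w_1,W_2=w_2)\le R\label{rate}
\end{gather}
for every $(w_1,w_2)$ of positive probability. We regard each of them as an information structure with types $(W_0,W_1)$ and $(W_0,W_2)$, and we set
\[
\Gamma_e^\star(R)=\inf_{\cQ\in\mathbb Q(R)}\Psi_0(\cQ).
\]
\end{definition}

\begin{theorem}\label{thm:sum}
For every source, every finite game and every $R>0$,
\[
\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\Gamma^n_{e,\varepsilon}(R)
=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\Gamma^n_{e,\varepsilon}(R)=\Gamma_e^\star(R).
\]
If $R_1,R_2>0$ and $R_0+\min(R_1,R_2)>H(U)$, the same two iterated limits of $\Gamma^n_{e,\varepsilon}(R_0,R_1,R_2)$ equal $\Gamma_e^\star(H(U))$.
\end{theorem}

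\begin{remark}
The pair $(W_1,W_2)$ is a pair of keys, drawn once for the whole block. For exact equilibria, Theorem \ref{thm:sum} gives only the upper bound $\limsup_n\Gamma^n_{e,0}(R)\le\Gamma_e^\star(R)$.
\end{remark}

\section{Construction of the Game}

The construction has three parts. We first choose the group. We then define a defect, which vanishes on information structures built from its finite quotients. Finally, we design costs for which the worst equilibrium evaluates this defect.

\subsection{A Group with Sparse Finite Quotients}

A group with a finite generating set has \emph{property (T)} if, in every unitary representation, the distance from a vector to the invariant vectors is at most a fixed constant times its largest displacement by a generator \cite{BHV}.

\begin{lemma}\label{lem:group}
There exist a finitely presented group $\Lambda$ and a finitely generated subgroup $\Lambda_0$, both with property (T), and an infinite set $\mathcal N\subset\mathbb N$, such that:
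\begin{enumerate}
\item $\Lambda$ has arbitrarily large finite quotients onto which $\Lambda_0$ maps;
\item for $n\in\mathcal N$, every homomorphism from $\Lambda$ to a group of order at most $2^{2^{n^2}}$ maps $\Lambda_0$ to a subgroup of order at most $n$.
\end{enumerate}
\end{lemma}
The proof is in App. \ref{app:group}.

Fix finite symmetric generating sets $\Sigma_1$ and $\Sigma_2$ of the two factors of $\Lambda\times\Lambda$, not containing the identity, such that a symmetric subset $\Sigma_0\subset\Sigma_1$ generates $\Lambda_0\times\{1\}$. Let $\Sigma=\Sigma_1\cup\Sigma_2$. Fix a finite set of \emph{relators}, written as words in the letters of $\Sigma$. It consists of defining relators of each factor, the words $ss^{-1}$, and the commutators between $\Sigma_1$ and $\Sigma_2$.

There is a constant $C$ with the following property. If $\Sigma'\in\{\Sigma_0,\Sigma_2\}$ and the group generated by $\Sigma'$ acts transitively on a finite set with uniform measure, then for all $f$,
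\begin{equation}\label{poincare}
\|f-\bar f\|_1\le C\sum_{s\in\Sigma'}\|f(\cdot\,s)-f\|_1.
\end{equation}
Indeed, property (T) gives this for indicator functions, and integration over level sets gives the general case.

\subsection{Defect of an Information Structure}

Let $m=|\Sigma|+2$, and identify $\Sigma$ with $\Z_m\setminus\{0,1\}$. The elements of $\Z_m$ are called \emph{labels}. They receive the probabilities
\[
\pi_0=\frac34,\qquad\pi_1=\frac3{16},\qquad\pi_s=\frac1{16|\Sigma|}\quad(s\in\Sigma).
\]
Fix an integer $\ell>4\log m$. The source symbol $U=(L,X,Y)$ is uniform on $\Z_m\times\{\pm1\}^\ell\times\{\pm1\}^\ell$, and
\[
\mathcal R=\{R_0>\log m,\ R_1>\ell,\ R_2>\ell,\ R_0+R_1<\tfrac54\ell\}.
\]
This set is open and nonempty.

Consider an information structure $\cQ$, and let $\lambda(A)$ be a maximum a posteriori (MAP) estimate of $L$ from $A$. Put $S=L-\lambda(A)$ and define
\begin{align*}
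K_sg(a)&=\pi_s^{-1}\,\E[\one\{S=s\}g(B)\,|\,A=a],\\
K_s^*f(b)&=\pi_s^{-1}\,\E[\one\{S=s\}f(A)\,|\,B=b].
\end{align*}
The Markov operator $K=\sum_s\pi_sK_s$ depends only on the distribution of $(A,B)$. We also set
\[
J=K_1K_1^*,\ \ J'=K_1^*K_1,\ \ P_s=K_sK_1^*,\ \ \Pi=K_0K_0^*.
\]

\begin{definition}\label{def:defect}
The defect $\Theta(\cQ,\lambda)$ is the sum of the following nonnegative terms.

(a) For each label $s$, $\|K_s1-1\|_1+\|K_s^*1-1\|_1$.

(b) The norm $\|O-O'\|$ for each identity $O=O'$ among
\begin{gather}
JK_s=K_s,\ \ K_sJ'=K_s,\ \ P_s\Pi=\Pi\quad(s\in\Z_m),\label{id1}\\
P_sP_s^*=J,\quad P_s^*P_s=J\quad(s\in\Sigma),\label{id2}\\
\Pi^2=\Pi,\quad P_{s_1}\cdots P_{s_k}=J,\label{id3}
\end{gather}
where $s_1\cdots s_k$ ranges over the relators.

(c) For each $\Sigma'\in\{\Sigma_0,\Sigma_2\}$,
\[
\max_{|f|\le1}\Big[\|Jf-\Pi f\|_1-C\sum_{s\in\Sigma'}\|P_sf-Jf\|_1\Big].
\]

(d) For each $j\le\ell$, with $f_j=\E[X_j|A]$ and $g_j=K^*f_j$,
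\[
\E\Big[\one\{S=0\}\Big(\big(\tfrac1{16}-X_jf_j\big)_++\big(\tfrac1{16}-Y_jg_j\big)_+\Big)\Big].
\]
\end{definition}

\subsection{Cost Functions}

\begin{lemma}\label{lem:game}
There is a constant $\kappa$ such that for every $\eta\in(0,1)$ there is a finite game, with $c_e$ separable, in which for all $\cQ$ and all MAP estimates $\lambda$:
\begin{enumerate}
\item $\Psi_0(\cQ)\ge\Theta(\cQ,\lambda)-\kappa\eta$;
\item if $\PP(L=\lambda(A)|A)\ge3/4$ almost surely, then $\Psi_{\eta^2}(\cQ)\le\Theta(\cQ,\lambda)+\kappa\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
An action is a tuple of coordinates, and the cost of a decoder is a sum of one term for each of its coordinates. We introduce the coordinates one after another. They are of three kinds.
\begin{itemize}
\item The \emph{guess} $\hat L\in\Z_m$ of $\cD_1$ has cost $\one\{\hat L\ne L\}$.
\item A \emph{free bit} lies in $\{\pm1\}$ and has cost zero.
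\item An \emph{estimate} $r$ has cost $(r-\omega)^2$. Its target $\omega$ is a function of $U$ and of earlier coordinates of the other decoder. It lies in a finite grid of mesh at most $\eta$ of a fixed interval containing the range of $\omega$.
\end{itemize}
The number of coordinates and the intervals will not depend on $\eta$. A decoder's regret is the sum of the regrets of its coordinates.

Consider an $\eta^2$-equilibrium with $\PP(\hat L\ne\lambda(A))\le2\eta^2$. Given a decoder's type, its action is independent of $U$ and of the type and action of the other decoder. Hence every estimate satisfies
\begin{equation}\label{estimate}
\E\big[(r-\E[\omega\,|\,\text{own type}])^2\big]\le2\eta^2.
\end{equation}
Say that a bounded function $y$ of $V_1$ \emph{represents} $f$ if $\|\E[y|A]-f\|_1=O(\eta)$, and that it \emph{tracks} $f$ if $\E|y-f(A)|=O(\eta)$. Tracking implies representing. We use the same words for $\cD_2$. A free bit represents its conditional mean, which can be any function bounded by $1$.

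If $y$ represents $f$, give $\cD_2$ an estimate with target $\pi_s^{-1}\one\{L-\hat L=s\}y$. By \eqref{estimate} and the conditional independence above, it tracks $K_s^*f$. If a function $y$ of $V_2$ represents $g$, give $\cD_1$ an estimate $r_l$ with target $\pi_s^{-1}\one\{L=l\}y$ for each $l\in\Z_m$. Then $r_{\hat L+s}$ tracks $K_sg$.

Use one free bit for each maximum over functions in (b) and (c), and apply these two constructions repeatedly. Every function inside a norm $\|\cdot\|_1$ in (a)--(c) is then tracked by some function $y$ of one decoder's action. Add $|y|$ to $c_e$, with the coefficient of that norm.

For (d), an estimate $y$ of $\cD_1$ with target $X_j$ tracks $f_j$, and an estimate $y'$ of $\cD_2$ with target $y$ tracks $g_j$. Give $\cD_1$ estimates $r_l$ with targets $\one\{L=l\}(\frac1{16}-Y_jy')_+$. Add
\[
\one\{L=\hat L\}\big(\tfrac1{16}-X_jy\big)_++r_{\hat L}
\]
to $c_e$. The resulting cost is separable. Its expectation is within $O(\eta)$ of the sum in Definition \ref{def:defect}, with each maximum replaced by the value at the conditional mean of its free bit. The implied constant does not depend on $\cQ$.

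For 1), let $\hat L=\lambda(A)$, let the conditional means of the free bits be maximizers, and choose the estimates optimally in their order of introduction. This is an exact equilibrium. For 2), a guess other than $\lambda(A)$ has conditional regret at least $1/2$. Thus every $\eta^2$-equilibrium has $\PP(\hat L\ne\lambda(A))\le2\eta^2$, and the analysis above applies to it.
\end{proof}

\section{Achievability Proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:ach}
Let $(R_0,R_1,R_2)\in\mathcal R$. Along an infinite sequence of blocklengths there are encodings $\sigma$ such that, in $\cQ^\sigma$, $\PP(L=\lambda(A)|A)=3/4$ and $\Theta(\cQ^\sigma,\lambda)\to0$.
\end{lemma}

\subsection{Coding Scheme}

Fix $R'$ with $\ell<R'<\min(R_1,R_2)$. Let $G$ be a large finite quotient as in Lemma \ref{lem:group}.1, and put $n=\lceil(\log|G|)/R'\rceil$. Then $G$ fits into both private message sets, $\Z_m^n$ fits into the public one, and $2^{\ell n}/|G|\to0$. The group $\Lambda\times\Lambda$ acts on $G$ by $z\cdot(g,h)=g^{-1}zh$. Both $\Sigma_0$ and $\Sigma_2$ generate transitive groups.

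Choose $\varphi:G\to(\{\pm1\}^\ell)^n$ with fibers as equal in size as possible. A uniform element $M$ of $G$ can be coupled with $X^n$ so that $\PP(\varphi(M)\ne X^n)\le2^{\ell n}/|G|=o(1)$.

The encoder draws a single label $S\sim\pi$, independently of the source, and sends $M_0=(L_t-S)_{t\le n}$.
\begin{itemize}
\item If $S=0$, it uses the coupling to draw $M_1$ from $X^n$ and, independently, $M_2$ from $Y^n$.
\item If $S\ne0$, it draws $M_1$ uniformly, independently of the source. It sets $M_2=M_1$ if $S=1$, and $M_2=M_1\cdot S$ if $S\in\Sigma$.
\end{itemize}

\subsection{Analysis of the Defect}

The message $M_0$ is independent of $(S,M_1,M_2,X^n,Y^n)$. Each of $M_1$ and $M_2$ is uniform given $S$. Hence $\lambda(A)=M_{0,T}$, this estimate is correct with conditional probability $3/4$, and $L_T-\lambda(A)$ is the encoder's label $S$.

For each value of $(T,M_0)$, the operators act on functions on $G$ by
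\[
K_0g=\bar g,\qquad K_1g=g,\qquad K_sg=g(\cdot\,s)\quad(s\in\Sigma).
\]
So the terms (a) and (b) vanish, and the terms (c) vanish by \eqref{poincare}.

For (d), fix $T=t$ and let $\phi$ be the coordinate $(t,j)$ of $\varphi$. Then $\bar\phi=o(1)$. Up to errors $o(1)$ in $\|\cdot\|_1$, uniformly in $t$, we have $f_j=\frac34\phi(M_1)$ and
\[
g_j=\frac34\Big[\frac3{16}\phi(M_2)+\sum_{s\in\Sigma}\pi_s\phi(M_2\cdot s^{-1})\Big].
\]
The last expression, multiplied by $\phi(M_2)$, is at least $3/32$. Given $S=0$, we have $X_{t,j}=\phi(M_1)$ and $Y_{t,j}=\phi(M_2)$ with probability $1-o(1)$. Thus the terms (d) tend to zero, which proves Lemma \ref{lem:ach}.\hfill$\square$

\section{Converse Proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:conv}
There is $\theta>0$ such that $\Theta(\cQ^\sigma,\lambda)\ge\theta$ for all large $n\in\mathcal N$, all encodings $\sigma$ with $R_0+R_1\le\frac54\ell$, and all MAP estimates $\lambda$.
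\end{lemma}

We use two lemmas whose bounds do not depend on the size of the underlying set. They are proved in App. \ref{app:cells} and App. \ref{app:rigid}.

\begin{lemma}\label{lem:cells}
There is a function $\beta$, with $\beta(\delta)\to0$ as $\delta\to0$, such that the following holds. If $J$ is a self-adjoint Markov operator on a finite probability space and $\|J^2-J\|\le\delta$, then the conditional expectation $\mathsf E$ on some partition satisfies $\|J-\mathsf E\|\le\beta(\delta)$.
\end{lemma}

\begin{definition}
A $\delta$-model is a finite set $\cZ$ with uniform measure and with permutations $(\rho_s)_{s\in\Sigma}$, such that each relator moves at most $\delta|\cZ|$ points and, for $\Sigma'\in\{\Sigma_0,\Sigma_2\}$ and $|f|\le1$,
\begin{equation}\label{model}
\|f-\bar f\|_1\le2C\sum_{s\in\Sigma'}\|f(\cdot\,\rho_s)-f\|_1+\delta.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:rigid}
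There is $\delta_0>0$ such that, for every $\delta_0$-model $\cZ$, there is a homomorphism from $\Lambda$ to a group of order at most $|\cZ|!$ under which the image of $\Lambda_0$ has order at least $|\cZ|/2$.
\end{lemma}

Suppose that Lemma \ref{lem:conv} fails. Then $\Theta(\cQ^\sigma,\lambda)\to0$ along a sequence of encodings with $n\in\mathcal N$, $n\to\infty$. From now on, $A=(M_0,M_1)$ and $B=(M_0,M_2)$. The support $\cA$ of $A$ has at most $2^{5\ell n/4}$ elements, and we denote its probability measure by $\mu$.

Both decoders know $T$, so $\Theta(\cQ^\sigma,\lambda)$ is the average of the defects $\Theta_t$ of the structures $(U_t,A,B)$. Fix a stage $t_0$ with $\Theta_{t_0}=o(1)$. The operators $K_s$ below are those of stage $t_0$, whereas $K$ is common to all stages. We write $O\approx O'$ for $\|O-O'\|=o(1)$. For functions, $\approx$ refers to $\|\cdot\|_1$. All estimates are uniform over functions bounded by $1$.

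\subsection{Partition of the Types into Cells}

By (a), the marginals of the measure $\pi_s^{-1}\PP(A=a,B=b,S=s)$ are within $o(1)$ of the distributions of $A$ and $B$. Scale down the rows with excess mass, then the columns with excess mass, and add the normalized product of the two deficits. This gives a coupling and changes the measure by $o(1)$ in total variation. The operators $K_s$ and $K_s^*$ are bounded by $\pi_s^{-1}$ on $L^1$ and on $L^\infty$, so every fixed product of them changes by $o(1)$. We may therefore assume that each $K_s$ is Markov, that the terms (b) and (c) are $o(1)$, and that $K\approx\sum_s\pi_sK_s$.

By \eqref{id1}, $J^2\approx J$. Lemma \ref{lem:cells} gives a partition of $\cA$ into \emph{cells}, with conditional expectation $\mathsf E\approx J$. Again by \eqref{id1},
\[
\mathsf EP_s\mathsf E\approx P_s,\qquad\mathsf E\Pi\mathsf E\approx\Pi.
\]
Replacing $P_s$ and $\Pi$ by these compressions, we regard them as Markov operators on the set of cells. There they satisfy \eqref{id2}, \eqref{id3} and $P_s\Pi=\Pi$ up to $o(1)$, with the identity in place of $J$. A second use of Lemma \ref{lem:cells} groups the cells into \emph{blocks}, with conditional expectation $\mathsf E'\approx\Pi$. Since $P_s\mathsf E'\approx\mathsf E'$, equation \eqref{signs} shows that the coupling defined by $P_s$ changes the block with probability $o(1)$.

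\subsection{From Cells to Permutations}

Let $s\in\Sigma$, and let $\nu_s$ be the distribution of the pair of cells $(z,z')$ defined by $P_s$. For random signs $\xi$ on the cells,
\[
\E_\xi\langle\xi,P_s^*P_s\xi\rangle=\E_{\nu_s}[\nu_s(z'|z)].
\]
By \eqref{id2}, this tends to $1$, and so does $\E_{\nu_s}[\nu_s(z|z')]$. Hence, for some positive $\gamma=o(1)$, the pairs for which both conditional probabilities exceed $1-\gamma$ have mass $1-o(1)$. These pairs form a partial bijection of the cells, and each of them satisfies $|\ln\mu(z)-\ln\mu(z')|\le2\gamma$.

Cut the real line into intervals of length $\sqrt\gamma$, with a uniform random offset. A \emph{class} consists of the cells of one block for which $\ln\mu(z)$ lies in one interval. Each pair above is separated by the intervals with probability at most $2\sqrt\gamma$. Fix an offset such that, for every $s\in\Sigma$, the pairs lying within a class still have mass $1-o(1)$. Extend these pairs to a permutation $\rho_s$ of each class. Then
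\begin{equation}\label{perm}
P_sf\approx f(\cdot\,\rho_s).
\end{equation}

Replace $\mu$ by the measure that gives each class the same mass and is uniform within it. The density of one measure with respect to the other tends uniformly to $1$, and the new measure is preserved by every $\rho_s$. By \eqref{id3}, \eqref{perm} and \eqref{signs}, each relator moves a set of cells of mass $o(1)$. By (c),
\begin{equation}\label{blockpoincare}
\|f-\mathsf E'f\|_1\le C\sum_{s\in\Sigma'}\|f(\cdot\,\rho_s)-f\|_1+o(1).
\end{equation}
The function $\mathsf E'f$ is constant on each class. So the distance from $f$ to its class averages is at most twice the left side of \eqref{blockpoincare}.

Let $\delta(\cZ)$ be the least $\delta$ for which the class $\cZ$ is a $\delta$-model. We may choose $f$ separately on each class so as to maximize the violation of \eqref{model}. This gives $\sum_\cZ\mu(\cZ)\delta(\cZ)=o(1)$. Hence classes of total mass $1-o(1)$ are $\delta_0$-models.

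For large $n$, every class satisfies $|\cZ|!\le|\cA|!\le2^{2^{n^2}}$. Since $n\in\mathcal N$, Lemmas \ref{lem:rigid} and \ref{lem:group}.2 give
\begin{equation}\label{small}
\PP(\text{the class of $A$ has more than $2n$ cells})=o(1).
\end{equation}

\subsection{Analysis of the Rate}

Draw $A'$ from $B$, with fresh randomness, so that $(A',B)$ has the coupling defined by $K_1$. Let $W$ be the cell of $A'$. The Markov operator of $(A,A')$ is $KK_1^*\approx\sum_s\pi_sP_s$.

If $f$ is constant on classes, \eqref{blockpoincare} gives $f\approx\Pi f$, and hence $P_sf\approx f$ for every label $s$. By \eqref{signs}, $A$ and $A'$ belong to the same class with probability $1-o(1)$. Together with \eqref{small}, this yields
\[
H(W|A)\le1+\log(2n)+o(1)\log|\cA|=o(n).
\]
Therefore,
\begin{equation}\label{upper}
\sum_{t=1}^nI(U_t;A,W)\le I(U^n;A,W)\le\tfrac54\ell n+o(n).
\end{equation}

Now consider any stage $t$, and one of its functions $g=g_j=K^*f_j$ from (d). By \eqref{id1}, $K\approx KJ'$, so $g\approx J'g$. The function $h=K_1g$ satisfies $h(A')=\E[g(B)|A']$. Thus
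\[
\E\big[(g(B)-h(A'))^2\big]=\langle g,g-J'g\rangle=o(1).
\]
Moreover $h\approx Jh\approx\mathsf Eh$. It follows that $\E|g_j(B)-\hat g_j(W)|=o(1)$ for some function $\hat g_j$, uniformly in $t$ and $j$.

Estimate $X_{t,j}$ by the sign of $f_j(A)$, and $Y_{t,j}$ by the sign of $\hat g_j(W)$. By (a), the label of stage $t$ equals $0$ with probability at least $\frac34-\Theta_t$. On this event, a wrong sign implies that an integrand in (d) is at least $\frac1{32}$, or that $|g_j-\hat g_j|\ge\frac1{32}$ for some $j$. So all $2\ell$ signs are correct with probability at least $\frac34-33\Theta_t-o(1)$. Fano's inequality gives
\[
\frac1n\sum_{t=1}^nI(U_t;A,W)\ge\tfrac32\ell-1-o(1).
\]
Since $\ell>4$, this contradicts \eqref{upper} and proves Lemma \ref{lem:conv}.

Finally, take the game of Lemma \ref{lem:game} with $\kappa\eta\le\theta/3$, and let $\varepsilon_0=\eta^2$. The function $\Psi_\varepsilon$ is nondecreasing in $\varepsilon$. Thus, on $\mathcal R$ and for $\varepsilon\le\varepsilon_0$, Lemmas \ref{lem:stage}, \ref{lem:game}, \ref{lem:ach} and \ref{lem:conv} give
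\[
\liminf_n\Gamma^n_{e,\varepsilon}\le\theta/3,\qquad\limsup_n\Gamma^n_{e,\varepsilon}\ge2\theta/3.
\]
Replacing $c_e$ by $3c_e/\theta-1$ proves Theorem \ref{thm:main}.\hfill$\square$

\section{Proof of Theorem \ref{thm:sum}}

In this section, implied constants depend only on the costs and on $\cP_U$. Costs and regrets are Lipschitz in the information structure. Hence, if $\cQ$ and $\cQ'$ are at total variation distance $O(\gamma)$,
\begin{equation}\label{tv}
\Psi_\varepsilon(\cQ)\le\Psi_{\varepsilon+O(\gamma)}(\cQ')+O(\gamma).
\end{equation}
By compactness, $\Psi_\varepsilon(\cQ)\downarrow\Psi_0(\cQ)$ as $\varepsilon\downarrow0$. If both decoders know a variable $W_0$, the regret is the average of the regrets in the conditional structures $\cQ^{w_0}$. So $\Psi_0(\cQ)=\E[\Psi_0(\cQ^{W_0})]$, and Markov's inequality gives
\begin{equation}\label{public}
\Psi_\varepsilon(\cQ)\le\E\big[\Psi_{\sqrt\varepsilon}(\cQ^{W_0})\big]+O(\sqrt\varepsilon).
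\end{equation}

Erasing $W_0$ independently with probability $\gamma$ preserves \eqref{indep} and multiplies the left side of \eqref{rate} by $1-\gamma$. Thus
\[
\Gamma_e^\star(R)\le\Gamma_e^\star((1-\gamma)R)\le\Gamma_e^\star(R)+O(\gamma),
\]
and $\Gamma_e^\star$ is continuous on $(0,\infty)$.

\subsection{Achievability}

Fix $0<R'<R''<R$ and $\cQ\in\mathbb Q(R')$. Generate $2^{\lfloor nR''\rfloor}$ codewords $w_0^n(m_0)$ with i.i.d. symbols of distribution $\cQ_{W_0}$. Define an ideal distribution as follows. The index $M_0$ is uniform, the keys $(W_1,W_2)\sim\cQ_{W_1W_2}$ are independent of it, and the symbols $U_t$ are then drawn independently from $\cQ(\cdot|w_{0,t}(M_0),W_1,W_2)$.

The soft covering lemma \cite[Lemma IV.1]{Cuff} concerns a random codebook whose rate exceeds the mutual information of a memoryless channel. It states that the expected total variation between the output distribution of the codebook and the i.i.d. output distribution tends to zero. By \eqref{indep} and \eqref{rate}, it applies to each of the finitely many key values, with output distribution $\cP_U$. So there are codebooks for which the ideal distribution of $U^n$ is within $o(1)$ of $\cP_U^n$. By the law of large numbers, we may also require that the distribution of $w_{0,T}(M_0)$ tends to $\cQ_{W_0}$.

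The encoder draws $(M_0,W_1,W_2)$ from the ideal conditional distribution given $U^n$, arbitrarily where this is undefined. It sends $M_0$ publicly and $W_i$ privately. The sum-rate is below $R$ for large $n$. Under the ideal distribution, the structure conditional on $(T,M_0)$ is exactly $\cQ^{w_0}$ with $w_0=w_{0,T}(M_0)$. For $\varepsilon>0$, equations \eqref{tv} and \eqref{public} give
\[
\limsup_n\Gamma^n_{e,\varepsilon}(R)\le\E\big[\Psi_{\sqrt{2\varepsilon}}(\cQ^{W_0})\big]+O(\sqrt\varepsilon).
\]
Let $\varepsilon\downarrow0$, take the infimum over $\cQ$, and let $R'\uparrow R$.

\subsection{Converse}

Fix $\varepsilon>0$, a small $\gamma>0$ and an encoding $\sigma$ of sum-rate at most $R$. Let $M=(M_0,M_1,M_2)$. For a value $x$ of $M$, let $q_t^x$ be the distribution of $U_t$ given $M=x$, and let $\bar q^x=\frac1n\sum_tq_t^x$. Call $x$ \emph{typical} if
\[
\PP(M=x)\ge2^{-n(R+\gamma)}\quad\text{and}\quad(1-\gamma)\bar q^x\le\cP_U.
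\]
The first condition fails with probability at most $2^{-n\gamma}$. The second fails with probability $o(1)$, uniformly in $\sigma$, because $\bar q^M$ is the conditional expectation of the empirical distribution of $U^n$. For typical $x$,
\[
\sum_tD(q_t^x\|\cP_U)\le D(\cP_{U^n|M=x}\|\cP_U^n)\le n(R+\gamma),
\]
since $\cP_{U^n|M=x}\le\cP_U^n/\PP(M=x)$. For the other values $x$, redefine every $q_t^x$, and $\bar q^x$, to be $\cP_U$. Then
\[
q_*^x=\big(\cP_U-(1-\gamma)\bar q^x\big)/\gamma
\]
is a probability distribution for every $x$.

We use the messages themselves as keys: $W_i=(M_0,M_i)$ for $i\in\{1,2\}$. Independently of $M$, let $W_0$ take each value $t\le n$ with probability $(1-\gamma)/n$, and the value $*$ with probability $\gamma$. Draw $U$ from $q^M_{W_0}$. Then \eqref{indep} holds, and the left side of \eqref{rate} equals
\[
\E\big[D(q_{W_0}^x\|\cP_U)\big]\le R+O(\gamma).
\]
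For large $n$, this structure is within $O(\gamma)$ of $\cQ^\sigma$. If $\gamma$ is small compared with $\varepsilon$, \eqref{tv} gives
\[
\Gamma_e^\star(R+O(\gamma))\le\Psi_\varepsilon(\cQ^\sigma)+O(\gamma).
\]
By continuity, $\liminf_n\Gamma^n_{e,\varepsilon}(R)\ge\Gamma_e^\star(R)$.

For the last statement of the theorem, note that $\Gamma_e^\star$ is constant on $[H(U),\infty)$, so the lower bound is already proved. For the upper bound, use the code above with $H(U)<R''<R_0+\min(R_1,R_2)$. The part of the index that does not fit on the public link is repeated on both private links.\hfill$\square$

\appendices

\section{Proof of Lemma \ref{lem:group}}\label{app:group}

We build a finitely presented ring in which a counter machine checks the order of a central element. Encoding counter machines in finite presentations is a classical idea; see \cite{KMS} for its use with finite quotients.

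Let $\tow(0)=1$, $\tow(h+1)=2^{\tow(h)}$, $d_j=\tow(j^2)$ and $\mathbb D=\{d_j:j\ge1\}$. Consider deterministic machines with $p$ states and $k\ge1$ counters in $\Z_d$. In state $a$, such a machine reads the set $I$ of counters equal to zero, moves to a state $a'(a,I)$, and adds $\Delta_i(a,I)\in\{0,\pm1\}$ to counter $i$. It starts in state $a_0$ with all counters zero.

Fix one machine that, for every $d\ge1$, reaches a rejecting state $a_1$ if and only if $d\notin\mathbb D$. Such a machine exists: it finds $d-1$ by decrementing a zero counter, and then tests membership in $\mathbb D$ by repeated logarithms and a test for squares, using finitely many integers smaller than $d$.

\subsection{The Ring}

Let $\fR$ be the unital $\F_3$-algebra with the following finite presentation. Its main generators are $p\times p$ matrix units $E_{ab}$, with $\sum_aE_{aa}=1$, and invertible elements $q,\alpha_i,\beta_i$ for $i\le k$. The element $q$ is central in $\fR$, and $\alpha_i\beta_i=q\beta_i\alpha_i$. All other pairs among the $\alpha_i,\beta_i$ commute, and these elements commute with the $E_{ab}$. Let $\fR_0$ be the subring generated by the main generators and the inverses of $q,\alpha_i,\beta_i$.

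There are further generators $e_i,z_i,w_i,\chi$. Write $x_i=(1-e_i)\beta_i$, $\iota=E_{a_0a_0}\prod_ie_i$ and
\[
N=\sum_{a,I}E_{a'(a,I),a}\prod_i\beta_i^{\Delta_i(a,I)}\prod_{i\in I}e_i\prod_{i\notin I}(1-e_i).
\]
We impose
\begin{gather}
e_i(\alpha_i-1)=(\alpha_i-1)e_i=0,\ \ z_i(\alpha_i-1)=1-e_i,\label{r1}\\
\alpha_i\sim\beta_i,\qquad
\begin{pmatrix}0&x_i\\1&0\end{pmatrix}\sim\begin{pmatrix}x_i&w_i\\0&x_i\end{pmatrix},\label{r2}\\
\chi\iota=\iota,\qquad N\chi=\chi N\chi,\qquad E_{a_1a_1}\chi=0.\label{r3}
\end{gather}
Here $\sim$ denotes conjugacy. The entries of the conjugating matrices and of their inverses are the last generators.

\emph{Claim 1: for each $d\in\mathbb D$, the ring $\fR$ maps onto the matrices of size $pd^k$ over a finite field, and so does $\fR_0$.}

Since $d$ is a power of $2$, there is a root of unity $\zeta$ of order $d$ over $\F_3$. Take the vector space over $\F_3(\zeta)$ whose basis is the set of configurations $(a,c)$, $c\in\Z_d^k$. Let $q=\zeta$, let $E_{ab}$ act on the state, let $\alpha_i$ multiply by $\zeta^{c_i}$, and let $\beta_i$ increment $c_i$. These operators generate the full matrix algebra.

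Let $e_i$ project on $\{c_i=0\}$. Then \eqref{r1} holds with $z_i$ diagonal. The operators $\alpha_i$ and $\beta_i$ are diagonalizable, with the same eigenvalues and multiplicities. With $w_i=e_i\beta_i$, both matrices in \eqref{r2} are sums of nilpotent Jordan blocks of size $2d$. Finally, \eqref{r3} holds when $\chi$ projects on the configurations that the machine visits.

\emph{Claim 2: in a quotient $\bar\fR$ with fewer than $d_{j+1}$ elements, the image of $\fR_0$ has dimension at most $p^2d_j^{2k+1}$ over $\F_3$.}

The faithful module $\bar\fR\otimes\overline{\F}_3$ is the direct sum of the generalized eigenspaces of $q$, which are submodules. Let $V$ be one of them. Its eigenvalue $\zeta$ has an order $d\le|\bar\fR|<d_{j+1}$.

By \eqref{r1}, $e_i$ is idempotent, its image is $\ker(\alpha_i-1)$, and its kernel contains the image of $\alpha_i-1$. By dimension, this inclusion is an equality. So $\alpha_i=1$ on its generalized eigenspace for the eigenvalue $1$, and $e_i$ is the spectral projection on that space.

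By \eqref{r2}, the characteristic polynomial $F$ of $x_i$ satisfies $F(t^2)=F(t)^2$. In characteristic $3$, the left side has twice as many distinct nonzero roots as the right side. Hence it has none, and $x_i$ is nilpotent.

Decompose $V$ into joint generalized eigenspaces of the $\alpha_i$. The operator $\beta_i$ permutes these spaces, multiplying the $i$th eigenvalue by $\zeta$. If this eigenvalue were not a power of $\zeta$ on some space, then $x_i^r=\beta_i^r$ on that space for all $r$, contradicting nilpotency. The spaces are therefore $V_c=\prod_i\beta_i^{c_i}V_0$, for $c\in\Z_d^k$, where all $\alpha_i$ equal $1$ on $V_0\ne0$.

For $v\in V_0$ we have $\beta_1^dv\in V_0$, and so $\beta_1^dv=\alpha_1\beta_1^dv=q^d\beta_1^dv$. Thus $q^d=1$ on $V_0$, and hence on $V$. Since $\alpha_i=q^{c_i}$ on $V_c$, we get $\alpha_i^d=1$. By \eqref{r2}, also $\beta_i^d=1$.

The operator $N$ maps the nonzero space $E_{aa}V_c$ onto the space of the configuration that follows $(a,c)$. Relations \eqref{r3} give $E_{a_1a_1}N^r\iota=0$ for all $r\ge0$. So the machine never rejects, and $d\in\mathbb D$. Consequently $d$ divides $d_j$. This holds for every $V$, so $q^{d_j}=\alpha_i^{d_j}=\beta_i^{d_j}=1$ in $\bar\fR$. Counting ordered monomials proves the claim.

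\subsection{The Group}

The Steinberg group $\St_5(\fR)$ has generators $y_{ij}(r)$, for $r\in\fR$ and distinct $i,j\le5$. They are additive in $r$, and satisfy $[y_{ij}(r),y_{jl}(r')]=y_{il}(rr')$ for $i\ne l$. Moreover $y_{ij}(r)$ and $y_{hl}(r')$ commute if $j\ne h$ and $i\ne l$. This group is perfect, and it maps onto the group generated by the elementary $5\times5$ matrices. We use four known facts.
\begin{itemize}
\item The group $\St_5$ of a finitely presented ring is finitely presented \cite{KM}.
\item The group $\St_5$ of a finitely generated ring has property (T) \cite{EJ}.
\item For a finite ring, the kernel of the map to matrices is central. This follows from injective stability for semilocal rings \cite{vdK} and the centrality of the stable $K_2$ \cite[Theorem 5.1]{Milnor}.
\item If the center of a group has index at most $h$, its commutator subgroup has order at most $h^{2h^3}$ (Schur's theorem, see \cite{Ros}).
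\end{itemize}
Let $\Lambda=\St_5(\fR)$, and let $\Lambda_0$ be the image of $\St_5(\fR_0)$. Property (T) passes to quotients and implies finite generation. Claim 1 gives part 1) of the lemma.

Consider a homomorphism $\Lambda\to G$ with $|G|<d_{j+1}$. By the commutator relations, the set of $r$ for which $y_{il}(r)$ maps to $1$ does not depend on $(i,l)$, and it is a two-sided ideal. Its index is at most $|G|$. Let $\mathfrak A$ be the image of $\fR_0$ modulo this ideal. The image of $\Lambda_0$ in $G$ is a quotient of $\St_5(\mathfrak A)$, so its order is at most $h^{2h^3}$ with $h=|\mathfrak A|^{25}$.

By Claim 2, this order is at most $n_j=\tow(j^2+3)$ for large $j$. Also $2^{2^{n_j^2}}\le\tow(j^2+6)<d_{j+1}$ for $j\ge3$. Part 2) follows, with $\mathcal N$ the set of the $n_j$ for large $j$.\hfill$\square$

\section{Proof of Lemma \ref{lem:cells}}\label{app:cells}

As in \cite{Kun}, we repeatedly remove a smallest set with small boundary. Let $(\cA,\mu)$ be the probability space and $(a,a')$ the symmetric coupling of $J$. Write $\nabla(h)=\E|h(a)-h(a')|$, so that $\|Jh-h\|_1\le\nabla(h)$. Assume $0<\delta<1$, and put $\epsilon=\delta^{1/4}$ and $\eta=\sqrt\epsilon$. For $|f|\le1$,
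\begin{equation}\label{energy}
\E|Jf(a)-Jf(a')|^2=2\langle Jf,Jf-J^2f\rangle\le2\delta.
\end{equation}

Let $\cA_1=\cA$. While $\cA_i$ is nonempty, choose a nonempty $F_i\subset\cA_i$ of least measure such that
\[
\PP(a\in F_i,\ a'\in\cA_i\setminus F_i)\le\epsilon\mu(F_i),
\]
and set $\cA_{i+1}=\cA_i\setminus F_i$. The set $\cA_i$ itself is always a candidate. The points $a,a'$ lie in different cells $F_i$ with probability at most $2\epsilon$. Hence $\|\mathsf EJ-\mathsf E\|=\|J\mathsf E-\mathsf E\|\le4\epsilon$. It remains to bound $\|J-\mathsf EJ\|$.

Let $g=Jf$ with $|f|\le1$, and let $m_i$ be a median of $g$ on $F_i$. Put $h_i=\frac12(g-m_i)_+\one_{F_i}$, which takes values in $[0,1]$. By \eqref{energy},
\begin{equation}\label{hi}
\sum_i\|Jh_i-h_i\|_1\le\tfrac12\nabla(g)+4\epsilon\le5\epsilon.
\end{equation}
Apply \eqref{energy} to $\sum_i\xi_ih_i$ and average over random signs $\xi_i$. This gives $\E\sum_i|Jh_i(a)-Jh_i(a')|^2\le2\delta$. Let $k_i=(Jh_i-\eta)_+$. Since $\sum_iJh_i\le1$, at most $1/\eta$ of the $k_i$ are nonzero at any point. By the Cauchy-Schwarz inequality,
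\begin{equation}\label{ki}
\sum_i\nabla(k_i)\le2\sqrt{\delta/\eta}.
\end{equation}

Call $i$ \emph{heavy} if $\mu(k_i>0)\ge\mu(F_i)$. As $\mu(h_i>0)\le\mu(F_i)/2$, a heavy index satisfies $\|Jh_i-h_i\|_1\ge\eta\mu(F_i)/2$. By \eqref{hi}, the heavy cells have total measure at most $10\eta$.

If $i$ is not heavy, each set $F=\{k_i>r\}\cap\cA_i$, $r\ge0$, has smaller measure than $F_i$. By minimality, $\PP(a\in F,\ a'\in\cA_i\setminus F)\ge\epsilon\mu(F)$. Integrating over $r$ gives $\nabla(k_i)\ge\epsilon\|k_i\one_{F_i}\|_1$. On $F_i$ we have $h_i\le k_i+\eta+|Jh_i-h_i|$. Therefore \eqref{hi} and \eqref{ki} yield
\[
\sum_i\|h_i\|_1\le11\eta+5\epsilon+\frac2\epsilon\sqrt{\delta/\eta}=O(\delta^{1/8}).
\]
The same bound holds for $-f$. Thus $g$ is within $O(\delta^{1/8})$ of a function constant on cells, and so $\|g-\mathsf Eg\|_1=O(\delta^{1/8})$.\hfill$\square$

\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}

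The first three steps adapt the group of clusters of \cite[Sections 3 and 4]{KT} to the weaker expansion \eqref{model}. It suffices to prove the conclusion for all late terms of any sequence of $\delta$-models with $\delta\to0$.

For permutations of $\cZ$, let $d$ be the normalized Hamming distance, and let
\[
\partial\phi=\sum_{s\in\Sigma_2}d(\rho_s\phi,\phi\rho_s).
\]
Then $\partial(\phi\psi)\le\partial\phi+\partial\psi$ and $\partial(\phi^{-1})=\partial\phi$. Fix a small $\epsilon>0$, depending only on $\Lambda$, $\Sigma$ and $C$, and put $r=13C\epsilon<1/4$.

\emph{Separation.} Suppose that $\partial\phi,\partial\psi\le3\epsilon$. Apply \eqref{model}, with $\Sigma_2$, to the indicator of $\{z:z\phi=z\psi\}$. The sum on the right side is at most $\partial\phi+\partial\psi$. So $d=d(\phi,\psi)$ satisfies $2d(1-d)\le12C\epsilon+\delta$. For late terms, either $d\le r$ or $d\ge1-r$. Hence $d\le1/2$ is an equivalence relation on these permutations, and equivalent permutations are within $r$.

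\emph{Improvement.} We claim that, for late terms, every $\phi$ with $\partial\phi\le2\epsilon$ is equivalent to some $\psi$ with $\partial\psi\le\epsilon$. Otherwise, take a sequence of counterexamples and a free ultrafilter on it.

View permutations as matrices, with the norm $\|D\|_2^2=|\cZ|^{-1}\sum_{z,z'}|D_{zz'}|^2$. On sequences of matrices of bounded operator norm, the limit of $\|\cdot\|_2$ along the ultrafilter is a Hilbert seminorm. Conjugation by the $\rho_s$, $s\in\Sigma_2$, defines a unitary representation of $\Lambda$ on the associated Hilbert space, because relators tend to the identity in $\|\cdot\|_2$.

Each generator moves the vector $\phi$ by at most $2\sqrt\epsilon$. By property (T), the projection of $\phi$ on the invariant vectors is within $O(\sqrt\epsilon)$ of $\phi$. This projection lies in the closed convex hull of the orbit of $\phi$. Hence, for any $\gamma\in(0,\epsilon)$, a finite convex combination of conjugates of $\phi$ gives doubly stochastic matrices $D$ such that, along the ultrafilter,
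\[
\|D-\phi\|_2=O(\sqrt\epsilon),\qquad\|\rho_sD\rho_s^{-1}-D\|_2\le\gamma.
\]

Choose a threshold uniformly in $[\frac12,\frac34]$. The entries of $D$ above it form a partial permutation $\psi$. At most $2|\cZ|$ positions carry an entry above $\frac12$ in $D$ or in $\rho_sD\rho_s^{-1}$. By the Cauchy-Schwarz inequality, $\psi$ and $\rho_s\psi\rho_s^{-1}$ differ in at most $6\gamma|\cZ|$ positions on average. Fix a threshold for which they differ in $O(\gamma)|\cZ|$ positions for all $s\in\Sigma_2$.

The map $\psi$ agrees with $\phi$ on all but a fraction $16\|D-\phi\|_2^2=O(\epsilon)$ of the points. Its domain thus has measure above $1/2$, and is invariant under each $\rho_s$, $s\in\Sigma_2$, up to $O(\gamma)$. By \eqref{model}, the domain has measure $1-O(\gamma+\delta)$. Any extension of $\psi$ to a permutation satisfies $\partial\psi=O(\gamma+\delta)$ and $d(\phi,\psi)\le1/2$. For small $\gamma$, this is a contradiction.

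\emph{The finite group.} Let $G$ be the set of equivalence classes that contain some $\phi$ with $\partial\phi\le\epsilon$. For two such representatives, set $[\phi][\psi]=[\phi\psi]$. This class belongs to $G$ by improvement. It does not depend on the representatives, since $d$ is bi-invariant and $2r<1/2$. Both bracketings of a triple product give the class of the product of the three representatives. So $G$ is a group, with $[\phi]^{-1}=[\phi^{-1}]$, and $|G|\le|\cZ|!$.

For $s\in\Sigma_1$, the commutator relators give $\partial\rho_s=o(1)$. The relators of the first factor have bounded length and are within $\delta$ of the identity. Hence $s\mapsto[\rho_s]$ defines a homomorphism $\Lambda\to G$ for late terms. Let $G_0$ be the image of $\Lambda_0$.

\emph{The order of $G_0$.} Choose a representative $\phi_g$ with $\partial\phi_g\le\epsilon$ for each $g\in G_0$. Let $p_z$ be the distribution of $z\phi_g$ for uniform $g$. For $s\in\Sigma_0$ we have $d(\rho_s\phi_g,\phi_{sg})\le r$. So the total variation between $p_{z\rho_s}$ and $p_z$ is at most $r$ on average over $z$.

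By correlated sampling \cite{KTa}, there are jointly distributed variables $h(z)\sim p_z$ such that $\PP(h(z)\ne h(z'))$ is at most twice the total variation between $p_z$ and $p_{z'}$, for all $z,z'$. Let $f=\xi\circ h$, with random signs $\xi$ on $\cZ$. Then $\|f-\bar f\|_1=1-\bar f^2$. By \eqref{model} and \eqref{signs},
\[
1-\E[\bar f^2]\le4C|\Sigma_0|r+\delta\le\tfrac12.
\]
For independent uniform $z,z'$, we have $\E[\bar f^2]=\PP(h(z)=h(z'))$. The variable $h(z')$ is uniform and independent of $z$, while $h(z)$ lies in the support of $p_z$, which has at most $|G_0|$ points. Thus $\frac12\le|G_0|/|\cZ|$.\hfill$\square$

\end{document}
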